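# A Dichotomy for the Possible Answers of Self-Join-Free Conjunctive Queries on Annotated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possible answers of a query on an inconsistent annotated database are the maximum of the values that the query takes over all repairs. We classify the data complexity of this problem for all self-join-free conjunctive queries and all sets of functional dependencies. Over the bag semiring, and for every choice of the relations that may carry annotations, the possible answers are either computable in polynomial time or NP-hard to approximate within some constant factor. A polynomial-time test on the query tells which case holds. In particular, we obtain dichotomies for the least upper bounds, in the sense of range semantics, of self-join-free COUNT queries and of self-join-free SUM queries over non-negative integers. The tractable cases are solved by nested network-flow computations. When all relations are annotated, we extend the classification into polynomial-time and NP-hard cases to every naturally ordered positive semiring, counting semiring operations at unit cost. If the sums $1, 1+1, \ldots$ stabilize, every such query is tractable. Otherwise, the boundary is given by a graph criterion that does not depend on the semiring.

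## 1 Introduction and summary of results

A database that violates its functional dependencies can be made consistent in many ways. Arenas, Bertossi, and Chomicki [5] proposed to answer queries by considering all of its *repairs*, which here are its maximal consistent sub-databases. For Boolean self-join-free conjunctive queries and primary keys, Koutris and Wijsen [13] determined exactly when it is tractable to decide whether a query holds in every repair. A query that counts or sums will usually take different values on different repairs. *Range semantics* [6] therefore reports the smallest and the largest value. This semantics underlies the ConQuer system [10] and the SAT-based system of Dixit and Kolaitis [9], who point out that its complexity for richer aggregation queries is an open problem.

Annotating tuples with semiring values [11] puts Boolean and numerical queries in one framework. Kolaitis, Pardal, Virtema, and Wijsen [12] defined the *consistent answers* over a naturally ordered positive semiring as the minimum value of the query over all repairs. For self-join-free conjunctive queries and primary keys, they showed that this minimum is rewritable exactly when the attack graph is acyclic, just as in the Boolean case. They ended by proposing the dual notion, the *possible answers*, in which the minimum is replaced by a maximum.

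For possible answers, the Boolean case gives no guidance: a self-join-free conjunctive query holds in some repair as soon as it holds in the database. Once matches are counted, the problem becomes a packing problem. Amezian El Khalfioui and Wijsen exhibited COUNT queries for which it encodes two-dimensional and three-dimensional matching [2]. After treating greatest lower bounds [3], they proved that the least upper bound of a self-join-free SUM query under primary keys is expressible in first-order aggregate logic if and only if the query is *κ-acyclic* [4]. Inexpressibility does not imply intractability, however. For a single table, the problem amounts to computing an optimal subset repair, for which Livshits, Kimelfeld, and Roy [14] proved a dichotomy. To our knowledge, the boundary between polynomial time and NP-hardness was not known for queries with joins.

In this paper, we determine this boundary for all self-join-free conjunctive queries under arbitrary functional dependencies. To see what is involved, consider
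$$q_{\mathrm{flow}} := \exists x\exists y\exists z\,\big(R(x;y)\wedge R'(y;x)\wedge S(y;z)\wedge S'(z;y)\big),$$
where key positions precede the semicolon. Several matches $(x,y,z)$ fit in one repair exactly when they are pairwise different in each coordinate. On a single table, these dependencies give three-dimensional matching. On the join, the largest number of matches is a largest number of vertex-disjoint paths, so it can be computed by network flow. We will see that the problem stays tractable when $R$ carries multiplicities, and becomes NP-hard when both $R$ and $S$ do. Thus the complexity depends on the dependencies, on the shape of the join, and on the location of the annotations.

Our main result (Theorem 4.3) accounts for all three. Fix a self-join-free conjunctive query, a set of functional dependencies, and the set of relations that may carry multiplicities. Then the possible answers over the bag semiring are either computable in polynomial time or NP-hard to approximate within some constant factor. Dichotomies for the least upper bounds of COUNT, and of SUM over non-negative integers, follow (Corollary 4.9).

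When every relation is annotated, the criterion is simple. We define a graph of *mutual attacks* between dependencies. The tractable queries are those for which adjacent dependencies have equivalent left-hand sides, and every connected component is a single vertex or a complete bipartite graph. The same criterion applies to every naturally ordered positive semiring in which the sums $1,1+1,\ldots$ are all distinct, with semiring operations at unit cost. Over the remaining naturally ordered positive semirings, all self-join-free conjunctive queries are tractable (Theorem 5.1).

Several ingredients come from earlier work. Our attacks adapt those of [15, 13], and applying them to a reduced set of dependencies is in the spirit of the kernels of [4]. Lemma 3.3(c) parallels a transitivity property in [13]. Our reductions place tuples of coordinates on variables, as do those in [13, 14]. The use of bipartite matching for two keys, and the conflict patterns in Propositions 4.5 and 4.7, appear for single tables in [14]. The new ingredients are a decomposition of a join into pieces constrained only by keys, the structure that turns such a piece into a flow network, and a reduction that gets hardness from two annotations on opposite sides of a separating key.

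## 2 Preliminaries

**Semirings.** As in [12], $\mathbb K$ is a naturally ordered positive commutative semiring. Thus the relation $a\le b \iff \exists c\,(a+c=b)$ is a total order, and sums and products of non-zero elements are non-zero. Both operations are monotone. The *bag semiring* is $\mathbb N$ with the usual operations. We write $n\cdot a$ for the sum of $n$ copies of $a$.

**Databases and repairs.** A $\mathbb K$-database $\mathfrak D$ annotates finitely many facts with non-zero values; these facts form its *support*. Let $\Sigma$ be a set of functional dependencies (FDs). A *repair* of $\mathfrak D$ is its restriction to a maximal subset of the support that satisfies $\Sigma$.

**Conjunctive queries.** Throughout, $q$ is a closed self-join-free conjunctive query; free variables can be treated as constants. The value $q(\mathfrak D)$ is the sum, over all assignments to the variables, of the product of the annotations of the resulting facts. The *possible answers* are
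$$\mathrm{MCA}_{\mathbb K}(q,\Sigma,\mathfrak D):=\max\{q(\mathfrak D') : \mathfrak D' \text{ is a repair of } \mathfrak D\}.$$
We study data complexity, so $q$ and $\Sigma$ are fixed. Natural numbers are written in binary.

**Independent sets.** Let $\alpha(H)$ be the independence number of a graph $H$, and let $e(H)$ be its number of edges. We use the following result [7]. There is a $\delta>0$ such that, given a graph $H$ of maximum degree three and an integer $\kappa$, it is NP-hard to distinguish $\alpha(H)\ge\kappa$ from $\alpha(H)<(1-\delta)\kappa$.

## 3 Possible answers and attacks between dependencies

### 3.1 Schemes and packings

We first restate the problem in a form that is suitable for induction.

**Definition 3.1.** A *scheme* $Q$ consists of:

- a finite set $V$ of variables;
- a finite family of subsets of $V$, called *atoms*, that covers $V$ (repeated and empty atoms are allowed);
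- a subfamily of *annotated* atoms;
- a set $\Delta$ of FDs $f=(X_f\to a_f)$, each with $X_f\cup\{a_f\}$ contained in an atom, and none implied by the others.

An *instance* $I$ gives each atom $F$ a finitely supported function $w_F$ from tuples over $F$ to $\mathbb K$. Its values lie in $\{0,1\}$ unless $F$ is annotated. The *weight* of a tuple $t$ over $V$ is $\prod_F w_F(t[F])$, and $t$ is an *embedding* if its weight is non-zero. A *packing* is a set of embeddings that satisfies $\Delta$. We write $\mathrm{opt}(I)$ for the maximum total weight of a packing.

A pair $(q,\Sigma)$, together with a choice of annotated relations, gives a scheme. Identify each atom of $q$ with its set of variables. Read each FD of its relation as an FD between these variables, and split right-hand sides. Then delete implied FDs one at a time, which does not change the packings. Our results hold for every order of deletion. A database gives an instance in the obvious way, and every instance arises in this way.

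**Proposition 3.2.** *If $I$ is the instance given by $\mathfrak D$, then $\mathrm{MCA}_{\mathbb K}(q,\Sigma,\mathfrak D)=\mathrm{opt}(I)$.*

*Proof.* The embeddings into a repair $\mathfrak D'$ form a packing of weight $q(\mathfrak D')$. Conversely, since $q$ is self-join-free, the facts used by a packing satisfy $\Sigma$. They extend to a repair, whose value is at least the weight of the packing. ∎

We call a scheme *hard* if there are constants $\varepsilon>0$ and $c$ for which the following task is NP-hard: given an $\mathbb N$-instance $I$ with annotations at most $c$ and a positive integer $\tau$, distinguish $\mathrm{opt}(I)\ge\tau$ from $\mathrm{opt}(I)<(1-\varepsilon)\tau$.

### 3.2 Mutual attacks

Let $G$ be the graph on $V$ in which two variables are adjacent if they share an atom. For $Z\subseteq V$, let $N(Z)$ be the set of variables outside $Z$ with a neighbour in $Z$. An FD $f$ *enters* $Z$ if $a_f\in Z$ and $X_f\cap Z=\emptyset$. In that case $X_f\subseteq N(Z)$. Two tuples violate $f$ exactly when $f$ enters the set of variables on which they differ.

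We write $\mathrm{cl}_{\Delta'}(X)$ for the closure of $X$ under a set $\Delta'$ of FDs, and $\mathrm{cl}$ for $\mathrm{cl}_\Delta$. For $f\in\Delta$, put
$$C_f:=\mathrm{cl}_{\Delta\setminus\{f\}}(X_f),\qquad W_f:=\text{the component of } G-C_f \text{ that contains } a_f .$$
Here $a_f\notin C_f$, because $f$ is not implied by the other FDs.

We say that $f$ *attacks* $g$ if $W_f$ meets $X_g$. The *mutual attack graph* $M(Q)$ has vertex set $\Delta$, and two FDs are adjacent if each attacks the other. An edge $\{f,g\}$ is *weak* if $\mathrm{cl}(X_f)=\mathrm{cl}(X_g)$, and *strong* otherwise. The connected components of $M(Q)$ are called *clusters*. A cluster is a *sink* if its FDs attack no FD outside it.

**Lemma 3.3.** *Let $f,g\in\Delta$.*

*(a) The only FD that enters $W_f$ is $f$.*

*(b) $\mathrm{cl}(X_f)\setminus C_f\subseteq W_f$.*

*(c) If $f$ attacks $g$ and $g$ does not attack $f$, then $W_g\subsetneq W_f$.*

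*(d) If $\Delta\neq\emptyset$, then some cluster is a sink.*

*Proof.* (a) If $h\ne f$ enters $W_f$, then $X_h\subseteq N(W_f)\subseteq C_f$. So $a_h\in C_f$, a contradiction.

(b) Derive $\mathrm{cl}(X_f)$ from $C_f$, starting with $f$. If a later FD $h$ adds a new variable, then $X_h\not\subseteq C_f$. So $a_h$ is adjacent to a variable added earlier, which lies in $W_f$ by induction.

(c) Since $X_g$ meets $W_f$, the FD $g$ is not used in deriving $C_f$ from $X_f$. The set $X_f$ misses $W_g$, so by (a) the whole of $C_f$ misses $W_g$. Now $W_g$ is connected, and $a_g$ is adjacent to a variable of $X_g\cap W_f$. Hence $W_g\subseteq W_f$. That variable is not in $W_g$, so the inclusion is strict.

(d) For a cluster $\Gamma$, let $m(\Gamma):=\max_{f\in\Gamma}|W_f|$. Suppose that $f\in\Gamma$ attacks some $g$ in another cluster $\Gamma'$. By (c), $W_g\subsetneq W_f$, so $f$ attacks all neighbours of $g$. By induction, $f$ attacks every member of $\Gamma'$, and therefore $m(\Gamma')<m(\Gamma)$. So a cluster that minimizes $m$ is a sink. ∎

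### 3.3 Splitting off a cluster

Let $\Gamma$ be a sink cluster all of whose edges are weak. Its left-hand sides then have a common closure $E$. Put
$$W:=\bigcup_{f\in\Gamma}W_f,\qquad B:=N(W),\qquad U:=E\cap W,\qquad Y_f:=X_f\cap W,\qquad \Delta_0:=\Delta\setminus\Gamma .$$

**Lemma 3.4.** *(a) $W$ is connected, and no FD of $\Delta_0$ mentions a variable of $W$.*

*(b) For every $f\in\Gamma$, we have $B\subseteq E\setminus W=\mathrm{cl}_{\Delta_0}(X_f\setminus W)$.*

*(c) For every $f\in\Gamma$, the closure of $Y_f$ under the FDs $Y_g\to a_g$ with $g\in\Gamma$ is $U$. Its closure under those with $g\neq f$ is $C_f\cap W$.*

*Proof.* (a) If $f$ attacks $g$, then $W_f$ contains a neighbour of $a_g$. So $W$ is connected. The left-hand side of an FD in $\Delta_0$ misses $W$, because $\Gamma$ is a sink. Its right-hand side then misses $W$ by Lemma 3.3(a).

(b) The FDs of $\Gamma$ produce only variables of $W$, which the FDs of $\Delta_0$ neither use nor produce. Hence
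$$\mathrm{cl}_{\Delta'}(X)\setminus W=\mathrm{cl}_{\Delta'\setminus\Gamma}(X\setminus W)\qquad\text{for all }\Delta'\subseteq\Delta \text{ and } X\subseteq V. \tag{1}$$
This gives the equality. The inclusion holds because $N(W_g)\subseteq C_g\subseteq E$ for all $g\in\Gamma$.

(c) Starting from $X_f$, we can first derive $E\setminus W$ using only $\Delta_0$. From then on, an FD $g\in\Gamma$ is applicable exactly when $Y_g$ has been derived. ∎

We split $Q$ into two schemes.

- The *piece* $Q[\Gamma]$ has the variables $W$ and the FDs $Y_f\to a_f$ for $f\in\Gamma$. For each atom $F$ that meets $W$, it has the atom $F\cap W$, which is annotated if and only if $F$ is.
- The *remainder* $Q-\Gamma$ has the variables $V\setminus W$, the FDs $\Delta_0$, the atoms that miss $W$, and a new atom $B$. The new atom is unannotated if $|W|=1$ and no annotated atom meets $W$. Otherwise it is annotated.

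Both are schemes, by Lemma 3.4 and because every atom that meets $W$ is contained in $W\cup B$.

Let $I$ be an instance of $Q$. For a tuple $\beta$ over $B$, let $I_\beta$ be the instance of the piece obtained by fixing the variables of $B$ to $\beta$. Let $I_0$ be the instance of the remainder that agrees with $I$ on the old atoms and has $w_B(\beta):=\mathrm{opt}(I_\beta)$. If the new atom is unannotated, then the piece has one variable, an FD with empty left-hand side, and no annotations. In that case $w_B$ does take its values in $\{0,1\}$.

**Lemma 3.5.** *(a) $\mathrm{opt}(I)=\mathrm{opt}(I_0)$.*

*(b) If $Q[\Gamma]$ or $Q-\Gamma$ is hard, then so is $Q$.*

*Proof.* (a) Let $P$ be a packing of $I$. Its projection $P_0$ on $V\setminus W$ satisfies $\Delta_0$. For $s\in P_0$, the extensions of $s$ in $P$ give a packing of $I_{s[B]}$, whose weight is at most $w_B(s[B])$. So $P_0$ is a packing of $I_0$ that weighs at least as much as $P$.

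Conversely, take optimal packings $P_0$ of $I_0$ and $P_\beta$ of each $I_\beta$. Put
$$P:=\{s\cup r : s\in P_0,\ r\in P_{s[B]}\}.$$
This set has weight $\mathrm{opt}(I_0)$ and satisfies $\Delta_0$. Suppose that two of its tuples agree on $X_f$, where $f\in\Gamma$. By Lemma 3.4(b), they agree on $B$. Their restrictions to $W$ therefore lie in the same $P_\beta$. These restrictions agree on $Y_f$, and hence on $a_f$.

(b) An instance of the piece becomes an instance of $Q$ with the same optimum when every variable outside $W$ is given one fixed value.

Now take an instance of the remainder. By (a), it suffices to fill the atoms that meet $W$ so that $\mathrm{opt}(I_\beta)=w_B(\beta)$ for all $\beta$. For each $\beta$ with $w_B(\beta)\neq0$, let $r_\beta$ be the tuple that equals $\beta$ on $B$ and gives every variable of $W$ the value $\langle\beta\rangle$. Insert the projections of $r_\beta$ into the atoms that meet $W$, with annotation $1$. The set $W$ is connected, and every variable of $B$ has a neighbour in $W$. Hence $I_\beta$ has exactly one embedding if $w_B(\beta)\neq 0$, and none otherwise.

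If $B$ is unannotated, we are done. If an annotated atom meets $W$, annotate the projection of $r_\beta$ in one such atom with $w_B(\beta)$.

In the remaining case, $|W|\ge2$. Choose a non-empty connected set $Z\subseteq W$ that no FD of the piece enters. If $\Gamma=\{f\}$, take one variable other than $a_f$. If $|\Gamma|\ge2$, take $Z=W$; every $f\in\Gamma$ is attacked from within $\Gamma$, so $Y_f\neq\emptyset$. Replace $r_\beta$ by $w_B(\beta)$ copies, the $j$-th of which gives the variables of $Z$ the value $\langle\beta,j\rangle$. These copies give exactly the embeddings of $I_\beta$. Any two differ exactly on $Z$, so together they form a packing.

All of these constructions take polynomial time and keep the annotations bounded. ∎

## 4 The dichotomy over the bag semiring

### 4.1 Linear pieces

Consider a piece, with variables $W$ and graph $G[W]$. All its FDs lie within $U$, and every left-hand side has closure $U$. Call the inclusion-minimal left-hand sides the *keys* of the piece. A set of tuples satisfies the FDs exactly when any two of them that agree on a key agree on $U$.

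Let $K$ and $K'$ be distinct keys. The set $K'\setminus K$ is non-empty and contained in an atom, so it lies in one component of $G[W]-K$. We denote this component by $D(K,K')$. For three distinct keys, we say that $K$ *separates* $K'$ from $K''$ if $D(K,K')\ne D(K,K'')$.

**Lemma 4.1.** *(a) Some FD of the piece enters $D(K,K')$, and every FD that does so has left-hand side $K$.*

*(b) If $K$ separates $K'$ from $K''$, then*
$$D(K,K')\cup(K\setminus K'')\subseteq D(K'',K)=D(K'',K').$$
*In particular, $D(K,K')\subsetneq D(K'',K')$.*

*Proof.* (a) The closure of $K$ contains $K'$, so some FD enters $D(K,K')$. The left-hand side of such an FD consists of neighbours of this component, and so is contained in $K$. It equals $K$ by minimality.

(b) We have $K''\subseteq K\cup D(K,K'')$, so $K''$ misses $D(K,K')$. By (a), every variable of $K$ has a neighbour in $D(K,K')$. Hence $D(K,K')\cup(K\setminus K'')$ is connected and misses $K''$. It contains both $K\setminus K''$ and $K'\setminus K''$. ∎

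**Definition 4.2.** A set of variables is *light* if it is contained in $U$ and meets no annotated atom. A piece is *linear* if the following conditions hold.

- **(L1)** Among any three distinct keys, one separates the other two.
- **(L2)** Whenever $K$ separates $K'$ from $K''$, at least one of $D(K,K')$ and $D(K,K'')$ is light.

Our *test* on a scheme $Q$ repeats the following steps.

1. If $Q$ has no FDs, accept.
2. If $M(Q)$ has a strong edge, reject.
3. Choose any sink cluster $\Gamma$. If $Q[\Gamma]$ is not linear, reject.
4. Replace $Q$ by $Q-\Gamma$.

Each round removes at least one FD, and a piece has at most $|\Delta|$ keys. So the test runs in time polynomial in the size of $Q$. We can now state our main result.

**Theorem 4.3.** *Let $Q$ be a scheme. If the test accepts $Q$, then $\mathrm{opt}$ is computable in polynomial time on the $\mathbb N$-instances of $Q$. If the test rejects $Q$, then $Q$ is hard.*

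**Example.** The mutual attack graph of $q_{\mathrm{flow}}$ is the path through $y\to x$, $x\to y$, $z\to y$, $y\to z$, and all its edges are weak. Its only piece has the keys $\{x\}$, $\{y\}$, and $\{z\}$. The key $\{y\}$ separates the other two, with components $\{x\}$ and $\{z\}$. Hence the test accepts if and only if $x$ or $z$ occurs in no annotated atom. If we add an atom $T(x,z)$ without dependencies, then (L1) fails, and the problem is hard even without annotations.

We prove the upper bound for pieces in Section 4.2 and the lower bounds in Section 4.3.

### 4.2 Linear pieces and network flows

Fix an instance of a piece. For a tuple $u$ over $U$, let $\omega(u)$ be the total weight of the embeddings that extend $u$. Then $\mathrm{opt}$ is the maximum of $\sum_{u\in P}\omega(u)$ over the sets $P$ whose tuples are pairwise different on every key.

With one key, we select a best tuple for each key value. With two keys, we have a maximum-weight bipartite matching problem. Both observations hold over every $\mathbb K$.

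**Proposition 4.4.** *For a linear piece, $\mathrm{opt}$ is computable in polynomial time on $\mathbb N$-instances.*

*Proof.* We may assume that there are $k\ge3$ keys.

*Ordering the keys.* Choose keys $K_1$ and $K'$ such that $D(K_1,K')$ is maximal under inclusion. Then $K_1$ separates no two keys. Otherwise it would separate $K'$ from some key, and Lemma 4.1(b) would contradict maximality.

By (L1), among any two other keys, one separates $K_1$ from the other. By Lemma 4.1(b), the sets $D(K,K_1)$ with $K\neq K_1$ therefore form a strictly increasing chain. Number these keys $K_2,\dots,K_k$ along the chain. For $1<i<j$, the key $K_i$ then separates $K_1$ from $K_j$, and $D(K_j,K_i)=D(K_j,K_1)$. It follows that $K_i$ separates $K_{i-1}$ from $K_{i+1}$ whenever $1<i<k$.

Put $L_i:=D(K_i,K_{i-1})$ and $R_i:=D(K_i,K_{i+1})$, with $L_1=R_k=\emptyset$. By Lemma 4.1(b), for $1\le i<k$,
$$L_i\cup(K_i\setminus K_{i+1})\subseteq L_{i+1},\qquad R_{i+1}\cup(K_{i+1}\setminus K_i)\subseteq R_i. \tag{2}$$

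*Cutting the piece into segments.* Let $s<k$ be the largest index for which $L_s$ is light. Then $R_{s+1}$ is light: either it is empty, or (L2) applies to $K_{s+1}$. Define
$$\Lambda_i:=\begin{cases}L_i&\text{if } i\le s,\\ W\setminus(K_i\cup R_i)&\text{if } i>s.\end{cases}$$
Each $\Lambda_i$ is a union of components of $G[W]-K_i$ and contains $L_i$. Also $\Lambda_1=\emptyset$ and $\Lambda_k\cup K_k=W$. We have
$$\Lambda_i\cup(K_i\setminus K_{i+1})\subseteq\Lambda_{i+1},$$
by the first inclusion of (2) if $i\le s$, and by the second if $i>s$. So both $\Lambda_i$ and $\Lambda_i\cup K_i$ increase with $i$.

For $1\le i<k$, define the *segment* $V_i:=(\Lambda_{i+1}\cup K_{i+1})\setminus\Lambda_i$. The segments have the following properties.

1. $K_i\cup K_{i+1}\subseteq V_i$.
2. If $h<i\le j$, then $V_h\cap V_j\subseteq(\Lambda_i\cup K_i)\setminus\Lambda_i=K_i$.
3. Every atom $F$ lies in a segment. Indeed, take the largest $i<k$ with $F\cap\Lambda_i=\emptyset$. Either $i=k-1$ or $F$ meets $\Lambda_{i+1}$, and in both cases $F\subseteq\Lambda_{i+1}\cup K_{i+1}$.
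4. Every annotated atom lies in $V_s=W\setminus(L_s\cup R_{s+1})$.
5. Every other segment lies in $L_s\cup K_s$ or in $K_{s+1}\cup R_{s+1}$, and hence in $U$.

Assign each atom to one segment that contains it, using $V_s$ for all annotated atoms.

*The network.* All tuples below use values from the instance. For a tuple $u$ over $V_i\cap U$, let $\omega_i(u)$ be the sum, over the extensions of $u$ to $V_i$, of the product of the atoms assigned to $V_i$. By properties 4 and 5, $\omega_i$ takes values in $\{0,1\}$ for $i\ne s$, and every tuple $u$ over $U$ satisfies
$$\omega(u)=\prod_{i}\omega_i(u[V_i\cap U]).$$

Build a network with $k$ layers, where layer $i$ has one node for each tuple over $K_i$. For each $u$ with $\omega_i(u)\neq0$, add an arc labelled $u$ from $u[K_i]$ in layer $i$ to $u[K_{i+1}]$ in layer $i+1$.

By property 2, the labels along a path agree on their shared variables. Hence the paths from layer $1$ to layer $k$ correspond bijectively to the tuples $u$ over $U$ with $\omega(u)\ne0$. Moreover, $\omega(u)$ is the $\omega_s$-value of the $s$-th arc of the path. Two tuples differ on every key exactly when their paths are node-disjoint.

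Give all nodes capacity one. Give the arcs that leave layer $s$ the cost $-\omega_s$, and all other arcs the cost $0$. A minimum-cost integral flow of unrestricted value from the first layer to the last has cost $-\mathrm{opt}$. It can be found in polynomial time [1]. ∎

### 4.3 Non-approximability

Each reduction below maps a graph $H$ with $n$ vertices and maximum degree three to an instance with bounded annotations such that
$$\mathrm{opt}=c_1\,\alpha(H)+c_2(H).$$
Here $c_1>0$ is a constant, and $c_2(H)=O(n)$ is non-negative and computable in polynomial time. Since $\alpha(H)\ge n/4$, we may assume $\kappa\ge n/4$ in the gap problem of Section 2. Such an identity therefore shows that the scheme is hard.

All three reductions use the same construction. Choose non-empty connected sets of variables $Z_1,\dots,Z_m$, which may overlap. For a vector $c=(c_1,\dots,c_m)$ over a finite domain, let $t_c$ be the tuple that gives each variable $v$ the value $(c_i)_{i:\,v\in Z_i}$. Fill every atom with the projections of all the tuples $t_c$. Since each $Z_i$ is connected, the embeddings are exactly these tuples.

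The facts of an atom that meets $Z_i$ determine $c_i$. By deleting facts from an atom, we can therefore impose any relation on the coordinates whose sets it meets. Finally, $t_c$ and $t_{c'}$ differ exactly on the union of the sets $Z_i$ with $c_i\ne c'_i$. This gives the following rule.

> **(∗)** The tuples $t_c$ and $t_{c'}$ violate an FD if and only if the FD enters some $Z_i$ with $c_i\neq c_i'$, and its left-hand side meets no $Z_j$ with $c_j\ne c'_j$.

We say that $c$ and $c'$ *conflict* if $t_c$ and $t_{c'}$ violate some FD.

**Proposition 4.5.** *If $M(Q)$ has a strong edge, then $Q$ is hard.*

*Proof.* Let $\{f,g\}$ be a strong edge, with $X_g\not\subseteq\mathrm{cl}(X_f)$. Put $Z_1:=W_g$ and $Z_2:=W_f$. Let $Z_3$ be a component of $G-\mathrm{cl}(X_f)$ that meets $X_g$.

Only $g$ enters $Z_1$, and only $f$ enters $Z_2$. No FD enters $Z_3$, because $\mathrm{cl}(X_f)$ is closed. Among the three sets, $X_f$ meets exactly $Z_1$, and $X_g$ meets exactly $Z_2$ and $Z_3$. By (∗), the vectors $(x,y,z)$ and $(x',y',z')$ conflict if and only if
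$$(x=x'\text{ and }y\ne y')\qquad\text{or}\qquad(y=y',\ z=z',\text{ and }x\ne x').$$

An atom that contains $X_g\cup\{a_g\}$ meets all three sets. Use it to allow exactly the vectors $(v,1,v)$ for the vertices $v$ of $H$, and $(v,0,e)$ for the edges $e$ and their endpoints $v$.

Given a packing, let $A$ be the set of vertices $v$ for which it contains $(v,1,v)$. The packing has at most one vector for each edge, and none for an edge inside $A$. Its size is thus at most $|A|-e(H[A])+e(H)\le\alpha(H)+e(H)$. This bound is attained by taking a maximum independent set $A$ and, for each edge, an endpoint outside $A$. ∎

The other two reductions share a gadget. Two distinct triples *clash* if they agree in two positions.

**Lemma 4.6.** *From $H$ one can compute a set $T$ of $O(n)$ triples such that every value occurs in at most seven triples, and a largest clash-free subset of $T$ has size $\alpha(H)+2e(H)$.*

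*Proof.* At each vertex, give the incident edges distinct numbers in $\{1,2,3\}$. Write $[a;i{:}b]$ for the triple with $b$ in position $i$ and $a$ in the other two positions.

Put $(v,v,v)$ in $T$ for each vertex $v$. For an edge $e=uv$ with number $i$ at $u$ and number $j$ at $v$, choose a position $l\notin\{i,j\}$ and add the triples
$$[u;i{:}e],\qquad [e;l{:}u],\qquad [e;l{:}v],\qquad [v;j{:}e].$$
Among these four triples, exactly the consecutive ones clash. Triples of different edges agree in at most one position. The triple $(u,u,u)$ clashes exactly with the triples $[u;i{:}e]$.

So the graph of clashes is $H$ with every edge subdivided four times. Subdividing an edge twice raises the independence number by one, which gives the claim. ∎

**Proposition 4.7.** *A piece that violates (L1) is hard.*

*Proof.* Let $K_1,K_2,K_3$ be keys none of which separates the other two. Put $Z_i:=D(K_i,K_j)$, which is the same set for both $j\ne i$. Then $K_i$ meets $Z_j$ exactly when $j\neq i$. By Lemma 4.1(a) and (∗), two vectors conflict exactly when they clash.

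An atom containing an FD that enters $Z_1$ meets all three sets. Use it to impose the relation $T$. Then $\mathrm{opt}=\alpha(H)+2e(H)$. ∎

When a key separates two others, no atom can compare the values on its two sides. The last reduction uses annotations to make equal values optimal.

**Proposition 4.8.** *A piece that violates (L2) is hard.*

*Proof.* Let $K$ separate $K'$ from $K''$, where neither of the two components is light. We use four coordinates $(x,a,b,z)$, with the sets
$$Z_x:=D(K,K'),\qquad Z_a:=D(K',K),\qquad Z_b:=D(K'',K),\qquad Z_z:=D(K,K'').$$
By Lemma 4.1(b), $Z_a=D(K',K'')$ and $Z_b=D(K'',K')$. Together with Lemma 4.1(a), this gives the following table.

| Key | Sets that it meets | It is the left-hand side of all FDs entering |
|---|---|---|
| $K$ | $Z_a,\ Z_b$ | $Z_x,\ Z_z$ |
| $K'$ | $Z_x,\ Z_b$ | $Z_a$ |
| $K''$ | $Z_a,\ Z_z$ | $Z_b$ |

By (∗), two distinct vectors conflict exactly when they agree on $(a,b)$, on $(x,b)$, or on $(a,z)$. An atom containing an FD that enters $Z_x$ lets us impose any relation on $(a,b,x)$. Likewise, we can impose any relation on $(a,b,z)$.

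We can also multiply the weight of each vector by $\varphi(x)\varphi(z)$, for any bounded function $\varphi$ with positive integer values. If an annotated atom meets $Z_x$, it carries the factor $\varphi(x)$. Otherwise $Z_x$ contains a variable $v\notin U$, which occurs in no FD. In that case, add a coordinate $j$ with the set $\{v\}$, and impose $1\le j\le\varphi(x)$ in an atom that contains $v$. This replaces each vector by $\varphi(x)$ mutually compatible copies, each with the conflicts of the original. The factor $\varphi(z)$ is obtained in the same way.

*The instance.* Let $T$ be as in Lemma 4.6. Colour its values by a function $\lambda$ into $\{1,\dots,50\}$ so that $\lambda(x)\ne\lambda(z)$ whenever $(a,b,x)$ and $(a,b,z)$ are distinct triples of $T$. A greedy colouring works, because each value has to differ from at most $49$ others.

Each triple $(a,b,y)\in T$ gives a *left resource* $(y,b)$ and a *right resource* $(a,y)$. Both have the *price* $\pi(y):=2\lambda(y)^2-1$. We regard each resource as a fresh value, keeping left and right resources distinct. We allow the following vectors:

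- the *real* vectors $(x,a,b,z)$ with $(a,b,x)\in T$ and $(a,b,z)\in T$;
- the *dummy* $(y,\rho,b,\rho)$ for each left resource $\rho=(y,b)$;
- the *dummy* $(\rho,a,\rho,y)$ for each right resource $\rho=(a,y)$.

Each dummy has its own pair of middle coordinates. So this set of vectors is the join of its projections on $(a,b,x)$ and $(a,b,z)$, and we can impose it.

Put $\varphi(y):=2\lambda(y)$ for the values $y$ of $T$. For a resource $\rho$ as above, put $\varphi(\rho):=\pi(y)/(2\lambda(y))$. Multiplying $\varphi$ by the constant $\gamma:=2\cdot50!$ makes it integral and multiplies every weight by $\gamma^2$. We compute with the unscaled weights. The weight of a dummy is then the price of its resource.

*The optimum.* A real vector $(x,a,b,z)$ *uses* the left resource $(x,b)$ and the right resource $(a,z)$. Real vectors in a packing use distinct resources. A dummy conflicts exactly with the real vectors that use its resource. So an optimal packing contains the dummies of all unused resources.

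Let $\Pi=O(n)$ be the total price of all resources. The weight of an optimal packing is $\Pi$ plus the sum, over its real vectors, of
$$4\lambda(x)\lambda(z)-\pi(x)-\pi(z)=2-2\big(\lambda(x)-\lambda(z)\big)^2 .$$
This term equals $2$ if $x=z$, and is at most $0$ otherwise. We may thus restrict attention to real vectors with $x=z$. These correspond to the triples of $T$, and they conflict exactly when the triples clash. After scaling,
$$\mathrm{opt}=\gamma^2\big(\Pi+2\alpha(H)+4e(H)\big).\qquad ∎$$

### 4.4 Proof of the dichotomy

*Proof of Theorem 4.3.* We use induction on $|\Delta|$. If $\Delta=\emptyset$, then $\mathrm{opt}(I)$ is the total weight of the polynomially many embeddings. If $M(Q)$ has a strong edge, then $Q$ is hard by Proposition 4.5. Otherwise, let $\Gamma$ be the sink cluster chosen by the test.

If $Q[\Gamma]$ is not linear, it is hard by Proposition 4.7 or Proposition 4.8. If the test rejects in a later round, then $Q-\Gamma$ is hard by induction. In both cases, $Q$ is hard by Lemma 3.5(b).

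Suppose that the test accepts. Only polynomially many tuples $\beta$ use values from $I$, and $\mathrm{opt}(I_\beta)=0$ for all other $\beta$. By Proposition 4.4, we can therefore compute $I_0$ in polynomial time. By induction, we can compute $\mathrm{opt}(I_0)$ in polynomial time. It equals $\mathrm{opt}(I)$ by Lemma 3.5(a). ∎

We now turn to range semantics on ordinary databases. COUNT returns the number of embeddings of $q$. For a variable $r$, SUM$(r)$ returns the sum of the values of $r$ over all embeddings. Both return $0$ when there is no embedding.

**Corollary 4.9.** *Let $q$ be a self-join-free conjunctive query and $\Sigma$ a set of FDs. Each of the following problems is solvable in polynomial time or is NP-hard to approximate within some constant factor greater than one, and the test determines which case holds:*

1. *computing $\mathrm{MCA}_{\mathbb N}(q,\Sigma,\mathfrak D)$;*
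2. *computing the maximum of COUNT over all repairs;*
3. *computing the maximum of SUM$(r)$ over all repairs, where $r$ ranges over the non-negative integers.*

*Proof.* For the first two problems, apply Proposition 3.2 and Theorem 4.3, with all atoms annotated and with no atom annotated, respectively.

For the third, leave the atoms of $q$ unannotated and add an annotated atom $\{r\}$. Annotating each value of $r$ by itself reduces SUM$(r)$ to this scheme.

Conversely, take an instance of the scheme with $N$ embeddings. Delete all facts whose $r$-value has annotation $0$. Let $v_1,\dots,v_m$ be the remaining $r$-values, and rename $v_i$ to $A\cdot w_{\{r\}}(v_i)+i$, where $A>m$. This renaming is injective. The maximum of SUM$(r)$ now lies between $A\cdot\mathrm{opt}$ and $A\cdot\mathrm{opt}+mN$. Taking also $A\ge 2mN/\varepsilon$ preserves a gap of $\varepsilon/2$. ∎

## 5 From the bag semiring to arbitrary semirings

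In this section, all atoms are annotated, as in [12]. Call a scheme *bipartite* if its mutual attack graph has no strong edge and every cluster is a single vertex or a complete bipartite graph. Call $\mathbb K$ *saturating* if $n\cdot1=(n+1)\cdot1$ for some $n\geq 1$.

The Boolean, tropical, Viterbi, and fuzzy semirings are saturating. The bag semiring, the non-negative reals, and $\mathbb N\cup\{\infty\}$ are not.

**Theorem 5.1.** *Let $\mathbb K$ be a naturally ordered positive semiring, $q$ a self-join-free conjunctive query, and $\Sigma$ a set of FDs. Let $Q$ be their scheme, with all atoms annotated.*

1. *If $\mathbb K$ is saturating or $Q$ is bipartite, then $\mathrm{MCA}_{\mathbb K}(q,\Sigma,\mathfrak D)$ is computable in polynomial time, with additions, multiplications, and comparisons in $\mathbb K$ at unit cost.*
2. *Otherwise, it is NP-hard to decide, given $\mathfrak D$ and $\tau\in\mathbb N$, whether $\mathrm{MCA}_{\mathbb K}(q,\Sigma,\mathfrak D)\ge\tau\cdot1$. This holds even if all annotations come from a fixed finite set of multiples of $1$.*

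*Moreover, the test of Section 4.1 accepts $Q$ if and only if $Q$ is bipartite.*

For example, consider the three running queries of [12]. The mutual attack graph of $R(x;y)\wedge S(y;z)$ has no edge, and that of $R(x;y)\wedge S(y;x)$ has one weak edge. Both queries are tractable. The graph of $R(x;z)\wedge S(y;z)$ has a strong edge, so this query is NP-hard over every non-saturating $\mathbb K$.

The proof uses three lemmas. In the first two, $\Gamma$ is a sink cluster with only weak edges, and the notation is that of Section 3.3.

**Lemma 5.2.** *The graph $M(Q-\Gamma)$ is obtained from $M(Q)$ by deleting $\Gamma$. Each remaining edge is weak in one graph if and only if it is weak in the other.*

*Proof.* Let $g\in\Delta_0$, and use primes for the notions of $Q-\Gamma$. By (1), we have $C'_g=C_g\setminus W$ and $\mathrm{cl}'(X_g)=\mathrm{cl}(X_g)\setminus W$. Left-hand sides in $\Delta_0$ miss $W$, so the second equality gives the claim about weak edges. It remains to show that $W'_g=W_g\setminus W$.

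The graph $G'$ is $G-W$ with $B$ made into a clique. We claim that any two variables of $B\setminus C_g$ are connected in $G-C_g$. If $C_g$ misses $W$, they are connected through $W$. Otherwise, an FD of $\Gamma$ is used in deriving $C_g$. Then $B\subseteq E\subseteq\mathrm{cl}(X_g)$, and Lemma 3.3(b) gives $B\setminus C_g\subseteq W_g$.

Hence every edge of $G'-C_g'$ can be replaced by a path in $G-C_g$. Conversely, take a path in $G-C_g$ between two variables outside $W$. Each of its excursions into $W$ begins and ends in $B$, and can be replaced by an edge of $G'$. ∎

**Lemma 5.3.** *The piece $Q[\Gamma]$ has at most two keys if and only if $\Gamma$ is a single vertex or a complete bipartite graph.*

*Proof.* Assume $|\Gamma|\ge2$, as the other case is immediate. For $f\in\Gamma$, put $c_f:=C_f\cap W$. By Lemmas 3.3(b) and 3.4(b), $f$ attacks $g\in\Gamma$ if and only if $Y_g\not\subseteq c_f$.

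We first show that $f$ and $g$ are not adjacent if $c_f$ and $c_g$ contain a common key $K$. Let $C$ be the closure of $K$ under the FDs of the piece other than those of $f$ and $g$. By Lemma 3.4(c), $C\subseteq c_f\cap c_g$, so $C\neq U$. The full closure of $K$ is $U$, so $C$ contains $Y_f$ or $Y_g$. One of the two attacks is therefore absent.

Suppose that there are at most two keys. Every $f\in\Gamma$ has a neighbour, so $c_f$ contains exactly one key, and this key lies in $Y_f$. FDs with the same key are not adjacent, and FDs with different keys attack each other. So $\Gamma$ is complete bipartite.

Conversely, let $\Gamma$ be complete bipartite with parts $\Gamma_1$ and $\Gamma_2$. Choose $f\in\Gamma_1$ with $|W_f|$ largest. By Lemma 3.3(c), no member of $\Gamma_1$ attacks $f$. Hence $Y_f\subseteq c_g$, and so $a_g\notin Y_f$, for all $g\in\Gamma_1$.

Each $g\in\Gamma_1$ attacks all of $\Gamma_2$, so no member of $\Gamma_2$ is used in deriving $c_g$. Thus
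$$Y_f\subseteq c_g\subseteq Y_g\cup\{a_h:h\in\Gamma_1\},$$
and therefore $Y_f\subseteq Y_g$. So $\Gamma_1$ contributes at most one key. The same holds for $\Gamma_2$. ∎

Standard matching algorithms subtract weights, whereas addition in $\mathbb K$ need not even be cancellative. Assignment problems over ordered semigroups have been studied since [8]. We prove the maximization form that we need in Appendix A.

**Lemma 5.4.** *A maximum-weight matching in a bipartite graph with weights in $\mathbb K$ can be found in polynomial time, with additions and comparisons at unit cost.*

*Proof of Theorem 5.1.* When all atoms are annotated, the same is true of every piece and every remainder. No non-empty set is then light, so a piece is linear exactly when it has at most two keys. By Lemmas 5.2 and 5.3, the test accepts if and only if $Q$ is bipartite.

If $Q$ is bipartite, we apply Lemma 3.5(a) repeatedly. Each piece is solved by taking maxima or by Lemma 5.4, as described at the start of Section 4.2.

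Now suppose that $n\cdot 1=(n+1)\cdot 1$. Let $w_1\ge w_2\ge\cdots$ be the weights in a packing with more than $n$ embeddings. Write $w_1+\dots+w_n=n\cdot w_n+c$. For $j>n$,
$$w_1+\dots+w_n+w_j\le(n+1)\cdot w_n+c=w_1+\dots+w_n .$$
So the packing weighs as much as its $n$ heaviest embeddings. It suffices to try the polynomially many packings of size at most $n$.

Finally, suppose that $\mathbb K$ is not saturating and $Q$ is not bipartite. The map $n\mapsto n\cdot1$ is a strictly increasing homomorphism from $\mathbb N$ to $\mathbb K$. It sends an $\mathbb N$-instance with optimum $m$ to a $\mathbb K$-instance with optimum $m\cdot 1$. Since $Q$ is hard by Theorem 4.3, the second statement follows. ∎

## 6 Directions for future research

First, our lower bounds rule out approximation schemes unless P = NP, but they do not distinguish among the hard queries. Which of them admit a constant-factor or a polylogarithmic approximation? Lemma 3.5 shows that a join can often be treated one part at a time, and a similar decomposition may help here.

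Second, we used the absence of self-joins in Proposition 3.2. With self-joins, facts that are used by different atoms can conflict, and a set of embeddings that satisfies $\Delta$ need not fit in a repair. We do not know whether a dichotomy holds in that setting.

Finally, our treatment of SUM requires non-negative values, so that extending a consistent set of facts to a repair never lowers its value. Sums with negative values and averages lack this property, and our results do not cover them.

## A Proof omitted from the main body

*Proof of Lemma 5.4.* Let the left vertices be $u_1,\dots,u_n$. Add right vertices until there are at least $n$, and give missing edges the weight $0$. It suffices to find a maximum-weight *assignment*, that is, an injection from the left vertices to the right vertices. We add the left vertices one at a time, using augmenting paths. Let $\sigma$ be an optimal assignment of $u_1,\dots,u_j$, where $j<n$, and let $m$ be its weight.

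*Cancellation up to negligible terms.* Call $c$ *negligible* if $m+c=m$. Write $x\lesssim y$ if $x\le y+c$ for some negligible $c$. Sums of negligible elements are negligible, so $\lesssim$ is transitive and compatible with addition. We use two properties.

- **(A1)** If $x\lesssim y$ and $y\ge m$, then $x\le y$.
- **(A2)** If $x+z\lesssim y+z$ and $x+z\le m$, then $x\lesssim y$.

Property (A1) holds because $y=m+d$ absorbs every negligible element. For (A2), we may assume that $x=y+e$. Then $y+z\le m$, say $m=y+z+z'$. For some negligible $c$,
$$m+e=x+z+z'\le y+z+c+z'=m.$$
So $e$ is negligible.

*Chains.* The *owner* of a right vertex is the left vertex that $\sigma$ assigns to it. A *chain from $b$* of length $r$ is a sequence $b=b_0,\dots,b_r$ of distinct right vertices of which exactly the last has no owner. Moving the owner of each $b_i$ to $b_{i+1}$ gives an assignment of $u_1,\dots,u_j$ that leaves $b$ free. For a chain $\rho$, let $v(\rho)\le m$ be the weight of this assignment.

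Let $\sigma^*$ be an optimal assignment of $u_1,\dots,u_{j+1}$. Define a chain $\rho$ by $b_0:=\sigma^*(u_{j+1})$ and $b_{i+1}:=\sigma^*(\text{owner of }b_i)$. Let $z$ be the weight of $\sigma$ on the owners along $\rho$. Let $x$ and $y$ be the weights of $\sigma$ and $\sigma^*$, respectively, on the other vertices among $u_1,\dots,u_j$. Using $\sigma$ on the former vertices and $\sigma^*$ on the latter gives an assignment. So $y+z\le m=x+z$, and (A2) gives $y\lesssim x$. Hence
$$w(\sigma^*)\lesssim w(u_{j+1},b_0)+v(\rho). \tag{3}$$

*Finding good chains.* We use a Bellman–Ford iteration. Let $\pi_0(b)$ be any chain from $b$. If $b$ has no owner, its only chain is $(b)$. Otherwise, let $\pi_{\ell+1}(b)$ have the largest value among $\pi_\ell(b)$ and one candidate for each $b'\ne b$. If $b$ does not occur in $\pi_\ell(b')$, the candidate is $b$ followed by $\pi_\ell(b')$. If it does, the candidate is the suffix of $\pi_\ell(b')$ that starts at $b$.

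We show by induction that $v(\rho)\lesssim v(\pi_\ell(b))$ for every chain $\rho$ from $b$ of length at most $\ell$. This is clear for chains of length $0$. Let $\rho$ be $b$ followed by a chain $\rho'$ from $b'$ of length at most $\ell$, and put $\pi:=\pi_\ell(b')$. Let $u$ be the owner of $b$, and put $o:=w(u,b)$ and $o':=w(u,b')$. Then $v(\rho')=y+o$ and $v(\rho)=y+o'$ for some $y$. By induction, $y+o\lesssim v(\pi)$.

If $b$ does not occur in $\pi$, then $v(\pi)=x+o$ and the candidate has value $x+o'$, for some $x$. By (A2), $y\lesssim x$, as required.

Suppose that $b$ occurs in $\pi$. Consider the owners of the vertices that precede $b$ in $\pi$. Let $p$ and $p'$ be their total weights before and after moving. Then $v(\pi)=p'+x$ and the candidate has value $p+x$, for some $x$. Moving only these owners, and moving $u$ to $b'$, also gives an assignment. Hence, for some $z$,
$$p'+o'+z\le m=p+o+z .$$
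There are two cases.

- If $o'=o+d$, then (A2) gives $p'+d\lesssim p$. So $v(\rho)=y+o+d\lesssim p'+x+d\lesssim p+x$.
- If $o=o'+d$, then (A2) gives $p'\lesssim p+d$. So $v(\rho)+d=v(\rho')\lesssim p+x+d$. Since $v(\rho')\le m$, another use of (A2) gives $v(\rho)\lesssim p+x$.

This completes the induction.

*The next assignment.* Every chain has length at most $j$. Choose $b$ to maximize $w(u_{j+1},b)+v(\pi_j(b))$, and let $m'$ be this maximum. It is the weight of an assignment of $u_1,\dots,u_{j+1}$. Considering a vertex $b$ without an owner shows that $m'\ge m$. By (3), $w(\sigma^*)\lesssim m'$. So $w(\sigma^*)\le m'$ by (A1), and the new assignment is optimal. ∎
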